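\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\bb}{\mathcal B}
\newcommand{\dd}{\mathcal D}
\newcommand{\jj}{\mathcal J}
\newcommand{\qq}{\mathcal Q}
\newcommand{\yy}{\mathcal Y}
\newcommand{\bK}{\mathbf K}
\newcommand{\bE}{\mathbf E}
\newcommand{\bL}{\mathbf L}
\newcommand{\wA}{\widehat A_N^{(M)}}
\newcommand{\wP}{\widetilde P}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\artanh}{artanh}

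\title{Eigenvalues of band-limited kernel matrices:\\ the best that one basis can do for all bandwidths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A_N=(f(X_i,X_j))$, where $f$ is a symmetric kernel of bandwidth $c$ and the $X_i$ are independent and uniform on $[-1,1]$. Jebalia and Souabni approximate the eigenvalues of $A_N$ by expanding $f$ on $M$ elements of an orthonormal basis. The Legendre basis gives an error bound of order $(ec/2M)^M$. We determine how far this can be improved by any basis that does not depend on $c$. Errors are taken in expectation, for the worst kernel of unit $L^2(\R^2)$ norm, with $\log N=o(M)$.

We prove that the constant $e/2$ cannot be lowered. More generally, for each $0<\theta\le1$ we compute, in terms of elliptic integrals, the least $\Lambda$ for which one basis has error at most $e^{o(M)}(\Lambda c/M)^{\theta M}$ for all $1\le c\le M/\Lambda$. To match the best bandwidth-dependent basis at every ratio $c/M\in(0,\pi/2)$, a fixed basis needs $C_*$ times as many elements. The sharp constant $C_*$ is the value of an extremal problem, and $1.43<C_*<1.52$. Finally, for bases that converge like $M^{-\theta M}$ at a fixed bandwidth, we find the sharp number of elements per wavelength needed to recover the eigenvalue distribution of the sinc matrix. It goes from $2$ to $\pi$ as $\theta$ goes from $0$ to $1$.
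\end{abstract}

\section{Introduction}
This paper concerns the eigenvalues of the random matrix
$$A_N(i,j)=f(X_i,X_j),\qquad 1\le i,j\le N,$$
where the $X_i$ are independent and uniform on $I=[-1,1]$ and $f$ is a real symmetric kernel of bandwidth $c$. The main example is the sinc kernel $\frac{\sin c(x-y)}{c(x-y)}$. It arises in wireless communication \cite{BK2}, and its three-dimensional version arises in wave propagation \cite{SG}.

Building on \cite{SG}, Jebalia and Souabni \cite{JS} replace $A_N$ by an estimator $\wA=HT_MH^T$, obtained by expanding $f$ on the first $M$ elements of an orthonormal basis of $L^2(I)$. Any basis can be used. With the Legendre basis, their error bound \cite[Proposition 2.6 and Theorem 2.7]{JS} has the main factor
\begin{equation}\label{JSbound}
\left(\frac{ec}{2M}\right)^M,\qquad M>\frac{ec}2 .
\end{equation}
Here one basis, and hence one matrix $H$, serves every kernel and every bandwidth. We ask how much can be gained with another basis that has this property. Three lines of earlier work bear on the question.

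The first studies classical polynomial bases. The rate \eqref{JSbound} comes from the estimates of Jaming, Karoui and Spektor \cite{JKS} for Legendre expansions of band-limited functions. They obtain the same rate for Chebyshev expansions. Polynomials resolve the bandwidth $c$ from $M\approx c$ on, that is, with $\pi$ elements per wavelength \cite{GO}.

The second adapts the basis to $c$. For the $L^2$ approximation of functions of a given bandwidth, the prolate spheroidal wave functions (PSWFs) are optimal, and two of them per wavelength suffice \cite{LP}. Their rate is $(ec/4M)^M$ for fixed $c$ by Widom's theorem \cite{Wi}, and Bonami and Karoui \cite[Theorem 2]{BK1} found it for all $c\le\pi M/2$. These single-bandwidth results are the only lower bounds we know for our question. They leave the best constant in \eqref{JSbound} anywhere between $e/4$ and $e/2$.

The third recovers part of the factor $\pi/2$ lost by polynomials, using conformal maps \cite{HT} or Fourier extensions \cite{AH}. In these particular schemes, better resolution comes with slower convergence. The general idea of asking one method to serve several function classes goes back to Babu\v{s}ka and Sobolev; see \cite{Pr}.

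Here we treat all bases at once. We measure the expected eigenvalue error for the worst band-limited kernel of unit $L^2(\R^2)$ norm, and assume $\log N=o(M)$. Theorem \ref{th:main} gives a necessary and sufficient condition for one basis to have error at most $e^{-M\rho(c/M)+o(M)}$ for all $1\le c\le\tau M$. The function $\rho$ is positive, nonincreasing and continuous on $[0,\tau]$, apart from a possible term $\theta\log(1/t)$. We then obtain three sharp results.
\begin{itemize}
\item For $0<\theta\le1$, the least constant in a bound $e^{o(M)}(\Lambda c/M)^{\theta M}$, $1\le c\le M/\Lambda$, is an explicit number $\Lambda(\theta)$, with $\Lambda(1)=e/2$ and $\Lambda(0+)=2/\pi$. No such bound holds with $\theta>1$ (Theorem \ref{th:frontier}). Thus the constant in \eqref{JSbound} can be lowered only by lowering the exponent.
\item A fixed basis with $CM$ elements can match the best adapted basis with $M$ elements, at every fixed ratio $c/M\in(0,\pi/2)$, if $C>C_*$ and not if $C<C_*$. The constant is given by an extremal problem, and $1.43<C_*<1.52$ (Theorem \ref{th:ratio}). So the factor $\pi/2$ of polynomials can be reduced, but only slightly.
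\item A basis whose error at bandwidth $1$ decays like $M^{-\theta M}$ needs $2(\cos\alpha+\alpha\sin\alpha)$ elements per wavelength to recover the eigenvalue distribution of the sinc matrix, where $\alpha\in(0,\pi/2]$ solves $\alpha+\cot\alpha=\pi/(2\theta)$. Any larger number suffices for a suitable basis (Theorem \ref{th:sinc}).
\end{itemize}
The proofs use several classical ideas: Blaschke products and Green potentials for widths \cite{FM}, weighted polynomial inequalities \cite{ST}, the discretization of a measure into zeros of an entire function \cite{Ko}, and Landau's trace method \cite{La}.

\section{General approach}
\subsection{The estimator and reduction to a deterministic problem}
Fourier transforms are unitary, and $\bb_c$ is the space of functions in $L^2(\R)$ with spectrum in $[-c,c]$. A \emph{basis} is a real orthonormal basis $\Phi=(\phi_n)_{n\ge0}$ of $L^2(I)$. We write $V_M$ for the span of its first $M$ elements and $\Pi$ for the orthogonal projection onto $V_M$.

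\begin{definition}
As in \cite{JS}, let $\wA=HT_MH^T$, where for $1\le m,n\le M$
$$H(i,m)=\phi_{m-1}(X_i),\qquad T_M(m,n)=\iint_{I^2}f(x,y)\phi_{m-1}(x)\phi_{n-1}(y)\,dx\,dy .$$
With eigenvalues in decreasing order, the Wasserstein distance between the two eigenvalue distributions is
$$W=\frac1N\sum_{j=1}^N\big|\lambda_j(A_N)-\lambda_j(\wA)\big| .$$
Let $\mathcal K_c$ be the set of real symmetric kernels with spectrum in $[-c,c]^2$ and $\|f\|_{L^2(\R^2)}\le1$. With $e_\xi(x)=e^{i\xi x}$, put
$$\err_\Phi(M,c)=\sup_{f\in\mathcal K_c}\E[W],\qquad d_\Phi(M,c)=\max_{|\xi|\le c}\|e_\xi-\Pi e_\xi\|_{L^2(I)} .$$
\end{definition}

Both quantities are nondecreasing in $c$. Throughout the paper $N$ may depend on $M$, subject to $\log N=o(M)$.

\begin{remark}
We normalize by the norm on the whole space, as in \cite{JKS}. The bounds of \cite{JS} are written with $\|f\|_{L^2(I^2)}$, but the norm on the whole space is needed, since band-limited functions are dense in $L^2(I^2)$.
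\end{remark}

\begin{lemma}\label{lem:up}
We have $\err_\Phi(M,c)\le c\,d_\Phi(M,c)$. For the sinc kernel, $\E[W]\le\sqrt2\,d_\Phi(M,c)$.
\end{lemma}

\begin{proof}
Write $f=\iint e_\xi\otimes e_\zeta\,d\mu(\xi,\zeta)$ with $\mu$ carried by $[-c,c]^2$. The total variation $|\mu|$ is at most $c/\pi$ for $f\in\mathcal K_c$, and equals $1$ for the sinc kernel. The matrix $A_N-\wA$ is obtained by sampling
$$\iint\big[(e_\xi-\Pi e_\xi)\otimes e_\zeta+\Pi e_\xi\otimes(e_\zeta-\Pi e_\zeta)\big]\,d\mu .$$
By the Cauchy--Schwarz inequality, a rank one matrix $(p(X_i)q(X_j))$ has expected trace norm at most $\frac N2\|p\|_{L^2(I)}\|q\|_{L^2(I)}$. By Lidskii's theorem \cite[Section III.4]{Bh}, $NW$ is at most the trace norm of $A_N-\wA$. Hence $\E[W]\le\sqrt2\,|\mu|\,d_\Phi(M,c)$.
\end{proof}

For lower bounds we use $h(x)=\frac{\sin x}{\sqrt\pi\,x}$. This function belongs to $\bb_1$, has norm $1$, and exceeds $2/5$ on $I$.

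\begin{lemma}\label{lem:low}
Let $\Phi$ be a basis and $M\ge1$.
\begin{enumerate}
\item For $c\ge1$ and real $g\in\bb_c$,
\begin{equation}\label{bilinear}
\|gh-(\Pi g)(\Pi h)\|_{L^1(I)}\le4N\err_\Phi(M,c)\,\|g\|_{L^2(\R)} .
\end{equation}
\item Every complex space of dimension $M+1$ of entire functions of exponential type at most $M$, integrable on $\R$, contains $F\ne0$ such that
\begin{equation}\label{dual}
\|F\|_{L^2(-t,t)}\le6N\sqrt M\,\err_\Phi(M,tM)\,\|F\|_{L^1(\R)}\quad\text{for all }t\ge1/M .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
1. Take $\|g\|_{L^2(\R)}=1$ and $f=\frac12(g\otimes h+h\otimes g)\in\mathcal K_c$. With $D=gh-(\Pi g)(\Pi h)$, the trace of $A_N-\wA$ is $\Sigma=\sum_iD(X_i)$, and $|\Sigma|\le NW$. We have $\E|\Sigma|\ge N|\E D(X_1)|$. Conditioning on $X_1$ gives $\E|\Sigma|\ge\E|D(X_1)|-(N-1)|\E D(X_1)|$. Adding the two, $2\E|\Sigma|\ge\E|D(X_1)|=\frac12\|D\|_{L^1(I)}$.

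2. By the Paley--Wiener theorem, $F(\cdot/M)$ is the Fourier transform of a function $\gamma$ supported in $I$, and $\|\gamma\|_\infty\le M\|F\|_{L^1}/\sqrt{2\pi}$. Choose $F\ne0$ so that $\gamma$ annihilates the space $(\Pi h/h)V_M\subset L^1(I)$, whose dimension is at most $M$. Let $g\in\bb_{tM}$ have norm $1$. Applying \eqref{bilinear} to its real and imaginary parts gives
$$\Big|\int\gamma g\Big|\le10\sqrt2\,N\err_\Phi(M,tM)\,\|\gamma\|_\infty .$$
The supremum of the left side over $g$ is $\sqrt M\,\|F\|_{L^2(-t,t)}$.
\end{proof}

\subsection{Error profiles and an extremal problem}
For $b>0$ let $\Omega_b=\C\setminus\{x\in\R:|x|\ge b\}$. For $z\in\Omega_b$ and $s\in(-b,b)$ we write
$$Z=\sqrt{b^2-z^2}\quad(\re Z>0),\qquad S=\sqrt{b^2-s^2}.$$
Note that $|\im z|\le\re Z\le|\im z|+b$. The map $\alpha\mapsto b\tanh\alpha$ sends the strip $|\im\alpha|<\pi/2$ conformally onto $\Omega_b$. So the Green function of $\Omega_b$ at real points $x=b\tanh\alpha$ and $s=b\tanh\alpha'$ is
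\begin{equation}\label{green}
G_b(x,s)=\log\coth\frac{|\alpha-\alpha'|}2=\log\frac{b^2-xs+S\sqrt{b^2-x^2}}{b\,|x-s|}.
\end{equation}
Moreover $G_b(z,s)+G_b(z,-s)=\log\big|\frac{S+Z}{S-Z}\big|$. For a finite positive measure $\nu$ we write $|\nu|$ for its mass and
$$G_b\nu(z)=\int G_b(z,s)\,d\nu(s),\qquad U^\nu(z)=\int\log|z-s|\,d\nu(s).$$

We recall two facts from \cite[Chapter II]{ST}. The Green energy is strictly positive definite. Also, the potential of a compactly supported measure is continuous if its restriction to the support is finite and continuous. We shall also use the following observation, where $\tau<b$ and $q$ is continuous:
\begin{equation}\label{ae}
G_b\sigma\ge q\ \text{ a.e. on }[-\tau,\tau]\quad\Longrightarrow\quad G_b\sigma\ge q\ \text{ on }[-\tau,\tau].
\end{equation}
Indeed, $\int_0^1\log\frac{|a|}{|y-a|}\,dy$ is bounded above for $a\in\R$. Hence the mean of $G_b(\cdot,s)$ over a subinterval of $[-\tau,\tau]$ with endpoint $x$ is at most $G_b(x,s)$ plus a constant. If $G_b\sigma(x)<\infty$, dominated convergence shows that the means of $G_b\sigma$ tend to $G_b\sigma(x)$ as the interval shrinks.

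\begin{definition}
A \emph{profile} of order $\theta\ge0$ is a nonincreasing function $\rho$ on an interval $(0,\tau]$, positive on $(0,\tau)$, such that $r(t)=\rho(t)+\theta\log t$ extends continuously to $[0,\tau]$.

A \emph{pair} $(\nu,b)$ consists of $b>0$ and a finite positive even measure $\nu$ on $(-b,b)$. We put
$$\rho_{\nu,b}(t)=G_b\nu(t)-\sqrt{b^2-t^2}.$$
The pair is \emph{admissible} for $\rho$ if $b>\tau$, $\nu(\{0\})\ge\theta$ and $\rho_{\nu,b}\ge\rho$ on $(0,\tau]$. The \emph{cost} of $\rho$ is
$$\dd(\rho)=\inf\{|\nu|:(\nu,b)\text{ is admissible for }\rho\}.$$
A pair is \emph{balanced} if $\int d\nu/S=1$. It is \emph{extremal} for $\rho$ if it is admissible and balanced, and $\nu=\theta\delta_0+\sigma$, where $\supp\sigma\subset[-\tau,\tau]$, $U^\sigma$ is continuous, and $\rho_{\nu,b}=\rho$ on $\supp\sigma\cap(0,\tau]$.
\end{definition}

The cost does not increase when a profile is lowered or restricted to a shorter interval. The \emph{dilation} by $a>0$ sends $\rho$ to $a\rho(\cdot/a)$ and $(\nu,b)$ to $(a\nu(\cdot/a),ab)$. It preserves admissible, balanced and extremal pairs, and it multiplies masses and costs by $a$.

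The function
$$q_b(x)=\rho(|x|)+\sqrt{b^2-x^2}-\theta G_b(x,0)$$
is continuous on $[-\tau,\tau]$. By \eqref{ae}, a pair $(\theta\delta_0+\sigma,b)$ with $b>\tau$ and $\sigma\ge0$ is admissible exactly when $G_b\sigma\ge q_b$ on $[-\tau,\tau]$.

\begin{lemma}\label{lem:exist}
Every profile with $\rho(\tau)>0$ has an extremal pair.
\end{lemma}

\begin{proof}
For $b>\tau$, minimize
$$J_b(\sigma)=\int G_b\sigma\,d\sigma-2\int q_b\,d\sigma$$
over finite positive measures on $[-\tau,\tau]$. On $[-\tau,\tau]^2$ the kernel is lower semicontinuous and has a positive minimum, and $J_b(\sigma)\le0$ implies
\begin{equation}\label{massbound}
|\sigma|\le2\max|q_b|\,/\min G_b .
\end{equation}
So a minimizer $\sigma_b$ exists. It is unique by positive definiteness, and therefore even.

Adding a small multiple of Lebesgue measure on a Borel set shows that $G_b\sigma_b\ge q_b$ almost everywhere, hence everywhere on $[-\tau,\tau]$. Subtracting a small multiple of a restriction of $\sigma_b$ shows that $G_b\sigma_b\le q_b$ holds $\sigma_b$-almost everywhere, hence on $\supp\sigma_b$ by lower semicontinuity. Thus equality holds on the support, and the potential is continuous. With $\nu_b=\theta\delta_0+\sigma_b$, it remains to find $b$ for which $B(b)=\int d\nu_b/S$ equals $1$.

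The functions $q_b$ and $G_b(x,s)+\log|x-s|$ depend continuously on $b$ in the uniform norm. Together with \eqref{massbound}, this shows that every weak limit point of $\sigma_{b'}$ as $b'\to b$ minimizes $J_b$. Hence $B$ is continuous. As $b\to\infty$, \eqref{massbound} gives $|\sigma_b|=O(b/\log b)$, so $B(b)\to0$.

Finally, integrate $G_b\nu_b\ge\rho(\tau)$ over $[-\tau,\tau]$ with respect to the variable $\alpha$ of \eqref{green}. Since $\int_\R\log\coth(|\alpha|/2)\,d\alpha=\pi^2/2$, we get
$$\tfrac{\pi^2}2|\nu_b|\ge2\rho(\tau)\artanh(\tau/b).$$
Thus $B(b)\ge|\nu_b|/b\to\infty$ as $b\downarrow\tau$, and the intermediate value theorem applies.
\end{proof}

\subsection{Construction of a basis with a prescribed profile}
We first build one space for each dimension. These spaces are not nested, and the next lemma turns them into a single basis. Spaces are real in this subsection.

\begin{lemma}\label{lem:nest}
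Let $\mathcal A_1\subset\mathcal A_2\subset\cdots$ be subsets of $L^2(I)$ whose union spans a dense subspace, and let $M_1\le M_2\le\cdots$ be integers. Suppose that every element of $\mathcal A_n$ is within distance $1/n$ of a space $\yy_n$ with $\dim\yy_n\le M_n$. Then there is a basis such that
$$\dist(a,V_{M_n})^2\le\sum_{j\ge n}j^{-2}\qquad(n\ge1,\ a\in\mathcal A_n).$$
\end{lemma}

\begin{proof}
Fix $p$ and put $\yy_p^p=\yy_p$. For $n=p-1,\dots,1$, let $\yy_n^p$ be the image of $\yy_n$ under the orthogonal projection $P$ onto $\yy_{n+1}^p$. These spaces are nested, and for $a\in\mathcal A_n$,
$$\dist(a,\yy_n^p)^2=\dist(a,\yy_{n+1}^p)^2+\dist(Pa,P\yy_n)^2\le\dist(a,\yy_{n+1}^p)^2+n^{-2}.$$
Since $a\in\mathcal A_{n+1}$, induction gives $\dist(a,\yy_n^p)^2\le\sum_{j\ge n}j^{-2}$.

Choose an orthonormal sequence $(v_j^p)_{j\ge1}$ whose initial segments span the spaces $\yy_n^p$. Along a subsequence $p\to\infty$, each $v_j^p$ has a weak limit $v_j$. If $\gamma$ is a unit vector orthogonal to $v_1,\dots,v_{M_n}$, then
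$$|\langle a,\gamma\rangle|\le\dist(a,\yy_n^p)+\|a\|\Big(\sum_{j\le M_n}\langle\gamma,v_j^p\rangle^2\Big)^{1/2},$$
and the last term tends to $0$. So the required bound holds for the span of $v_1,\dots,v_{M_n}$. In particular the closed span of all the $v_j$ contains every $\mathcal A_n$, and equals $L^2(I)$. Apply the Gram--Schmidt process, discarding dependent vectors.
\end{proof}

\begin{proposition}\label{prop:up}
Suppose that the profile $\rho$ has an admissible pair of mass at most $m$. Then there is a basis such that, as $n\to\infty$,
$$d_\Phi(M,c)\le e^{-n\rho(c/n)+o(n)}\quad\text{uniformly for }M\ge mn\text{ and }1\le c\le\tau n .$$
\end{proposition}

\begin{proof}
Write the pair as $(\theta\delta_0+\sigma,b)$. For each $n$, choose a symmetric list of at most $n|\sigma|$ points $s_j\in(-b,b)$, so that $\frac1n\sum_j\delta_{s_j}\to\sigma$ weakly. The kernel $G_b$ is nonnegative and lower semicontinuous on $[-\tau,\tau]\times[-b,b]$. Hence $x_n\to x$ implies $\liminf\frac1n\sum_jG_b(x_n,s_j)\ge G_b\sigma(x)\ge q_b(x)$. By compactness,
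\begin{equation}\label{descent}
\frac1n\sum_jG_b(x,s_j)\ge q_b(x)-o(1)\quad\text{uniformly on }[-\tau,\tau].
\end{equation}
Add $n_0=\lfloor\theta n\rfloor$ copies of $0$ to the list. Let $\yy_n$ be the space of real functions in the complex span of the $x^le^{insx}$, where $s$ is in the list and $l$ is less than its multiplicity. Then $\dim\yy_n\le M_n:=\lfloor mn\rfloor$.

If $\gamma\perp\yy_n$ is a unit vector, then $F(z)=\int_I\gamma(x)e^{inzx}dx$ vanishes on the list, with multiplicities. Also $|F(z)e^{-nZ}|\le\sqrt2$ on the simply connected domain $\Omega_b$. Dividing by the Blaschke product of these zeros and using \eqref{descent}, we get, uniformly for $0<|x|\le\tau$,
\begin{align*}
\log|F(x)|&\le n\sqrt{b^2-x^2}-n_0G_b(x,0)-nq_b(x)+o(n)\\
&=n_0\log|x|-n\,r(|x|)+o(n)\\
&\le-n\rho\big(\max(|x|,1/n)\big)+o(n).
\end{align*}
The last step uses the continuity of $r$ at $0$. So there is a sequence $\varepsilon_n\downarrow0$ such that, for $1\le c\le\tau n$ and $|\xi|\le c$, both $\cos\xi x$ and $\sin\xi x$ are within $n^{-1}e^{-n(\rho(c/n)-\varepsilon_n)}$ of $\yy_n$.

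Let $\mathcal A_n$ consist of the functions $e^y\cos\xi x$ and $e^y\sin\xi x$ such that
$$|\xi|\le c\quad\text{and}\quad0\le y\le n(\rho(c/n)-\varepsilon_n)\quad\text{for some }c\in[1,\tau n].$$
These sets increase with $n$, because $\rho$ is nonincreasing. For large $n$ they contain $\cos\xi x$ and $\sin\xi x$ for all $|\xi|\le1$, which span a dense subspace. Lemma \ref{lem:nest} gives a basis with
$$d_\Phi(M,c)\le2e^{-n(\rho(c/n)-\varepsilon_n)}\qquad(M\ge M_n)$$
whenever $\rho(c/n)\ge\varepsilon_n$. Otherwise this bound follows from $d_\Phi\le\sqrt2$.
\end{proof}

\subsection{Lower bound for arbitrary bases and characterization of the profiles}
Let $(\nu,b)$ be a balanced pair with $\supp\nu\subset[-\tau,\tau]$ and $\tau<b$. Put $u=\re Z-G_b\nu$ on $\Omega_b$, and $u=0$ on the two omitted rays. Since $|S^2-Z^2|=|z^2-s^2|$ and $\nu$ is even,
\begin{equation}\label{uv}
u=v+U^\nu,\qquad v(z)=\re Z-\int\log|S+Z|\,d\nu(s).
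\end{equation}
For $\tau\le x<b$ we have $0<Z\le S$ on $\supp\nu$, so the balance condition gives
\begin{equation}\label{uneg}
-u(x)=\int\Big(\artanh\frac ZS-\frac ZS\Big)\,d\nu>0 .
\end{equation}

\begin{lemma}\label{lem:entire}
There are a constant $C$ and entire functions $\Psi_M$ of exponential type at most $M$ such that
\begin{align*}
\big|\log|\Psi_M(x)|-Mv(x)\big|&\le C&&(|x|\le\tau),\\
|\Psi_M(x)|&\le\big(M(2+|x|)\big)^Ce^{Mv(x)}&&(x\in\R).
\end{align*}
\end{lemma}

\begin{proof}
The function $v$ is even, symmetric about the real axis, continuous on $\C$, harmonic in $\Omega_b$, and $O(1+|z|)$. On the upper side of $(b,\infty)$ we have $Z=-iY$ with $Y=\sqrt{x^2-b^2}$. There the harmonic conjugate of $v$ is $-\vartheta$, where
\begin{equation}\label{phase}
\vartheta(x)=Y-\int\arctan\frac YS\,d\nu,\qquad\vartheta'(x)=\int\frac{xY}{S(S^2+Y^2)}\,d\nu .
\end{equation}
The formula for $\vartheta'$ uses the balance condition. It shows that $\vartheta'$ is positive and bounded. By the Cauchy--Riemann equations, $v$ is subharmonic with Riesz measure $\frac1\pi\vartheta'(|x|)\,dx$ on $|x|>b$. Therefore
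$$v(z)=v(0)+\frac1\pi\int_b^\infty\log\Big|1-\frac{z^2}{y^2}\Big|\,\vartheta'(y)\,dy,$$
since the difference of the two sides is harmonic on $\C$, even, $O(1+|z|)$, and zero at $0$.

Define $y_j>b$ by $M\vartheta(y_j)=\pi j$, and let
$$\Psi_M(z)=e^{Mv(0)}\prod_{j\ge1}\big(1-z^2/y_j^2\big).$$
As $\vartheta(y)\le y$, we have $y_j\ge\pi j/M$. Comparison with the product for $\sinh$ shows that the type is at most $M$.

The counting function of the $y_j$ is $\lfloor M\vartheta/\pi\rfloor$. For continuous $\psi$ of bounded variation with $\psi(y)=O(y^{-2})$, integration by parts gives
$$\Big|\sum_j\psi(y_j)-\frac M\pi\int_b^\infty\psi\,\vartheta'\,dy\Big|\le\operatorname{Var}_{[b,\infty)}\psi .$$
Taking $\psi(y)=\log|1-x^2/y^2|$ proves the first estimate. For the second, replace $\psi$ by $\max(\psi,\log\delta)$ with $1/\delta=M(2+|x|)$. The variation is now $O(\log(1/\delta))$, and the integral has increased by $O(|x|\delta)=O(1/M)$.
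\end{proof}

\begin{proposition}\label{prop:low}
Suppose that $\rho(\tau)>0$ and that $\rho$ has an extremal pair of mass $m>1$. Then there are $\eta>0$, $M_0$ and a finite set $\mathcal T\subset(0,\tau]$ such that, for all $M\ge M_0$, all $N$ and all bases,
\begin{equation}\label{lower}
\max_{t\in\mathcal T}\ e^{M\rho(t)}\err_\Phi(M,tM)\ge\frac{e^{\eta M}}N .
\end{equation}
\end{proposition}

\begin{proof}
Let $\nu=\theta\delta_0+\sigma$ be the extremal measure. Put
$$C_0=\log(1+\sqrt2)+\max_{[-\tau,\tau]}|v|+\max_{[0,\tau]}|r|+\max_{|z|\le\tau}|U^\sigma|,$$
and fix $\varepsilon\in(0,\tau)$ with $C_0+(m-1)\log(\varepsilon/\tau)\le0$. Let $\rho_\varepsilon(x)=\rho(\max(|x|,\varepsilon))$.

Consider the functions $P\Psi_M$, where $P$ is a polynomial of degree at most $M$. They are integrable for large $M$, because $v(x)=-m\log|x|+O(1)$ at infinity on $\R$. By Lemma \ref{lem:low}, one of them, $F=P\Psi_M\ne0$, satisfies \eqref{dual}. Normalize it by
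\begin{equation}\label{normal}
\max_{|x|\le\tau}\Big\{\frac1M\log|P(x)|+v(x)+\rho_\varepsilon(x)\Big\}=0 .
\end{equation}

We first bound $\|F\|_{L^1}$ from above. The function
$$w(z)=\frac1M\log|P(z)|-U^\nu(z)+(m-1)\log\frac{|z|}\tau$$
is upper semicontinuous on $\{|z|\ge\varepsilon\}$, subharmonic on $\{|z|>\varepsilon\}\setminus\supp\sigma$, and bounded above at infinity. At points $x\in\supp\sigma$ with $|x|\ge\varepsilon$ we have $\rho(|x|)=-u(x)$, so $w(x)\le0$ by \eqref{uv} and \eqref{normal}. On the circle $|z|=\varepsilon$, Bernstein's inequality
$$|P(z)|\le(1+\sqrt2)^M\max_{[-\varepsilon,\varepsilon]}|P|$$
gives $w\le C_0+(m-1)\log(\varepsilon/\tau)\le0$. By the maximum principle, $w\le0$ on $\{|z|\ge\varepsilon\}$. Hence, for real $|x|\ge\tau$,
$$\frac1M\log|P(x)|+v(x)\le u(x)-(m-1)\log\frac{|x|}\tau\le-\eta_0-\frac{m-1}2\log\frac{|x|}\tau .$$
Here $\eta_0\in(0,\rho(\tau)]$ depends only on $\rho$ and the pair. It exists by \eqref{uneg}, since $u$ is continuous for $|x|\ge\tau$ and vanishes for $|x|\ge b$. For $|x|\le\tau$ the left side is at most $-\rho(\tau)$. Lemma \ref{lem:entire} now gives
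$$\|F\|_{L^1(\R)}\le e^{-\eta_0M+O(\log M)} .$$

Next we bound $F$ from below. Choose $0=t_0<\dots<t_p=\tau$ so that $v$ and $\rho_\varepsilon$ oscillate by at most $\eta_0/4$ on each $[t_{l-1},t_l]$. Let $\mathcal T=\{\max(t_l,\varepsilon):1\le l\le p\}$. The maximum in \eqref{normal} is attained in an interval $J=\pm[t_{l-1},t_l]$. Expansion in Legendre polynomials gives $\max_J|P|\le(M+1)|J|^{-1/2}\|P\|_{L^2(J)}$. With $t=\max(t_l,\varepsilon)$, it follows that
$$\|F\|_{L^2(-t,t)}\ge e^{-M\rho(t)-\eta_0M/2-O(\log M)} .$$
The implied constants do not depend on $\Phi$ or $N$. Inserting both bounds in \eqref{dual} gives \eqref{lower} with $\eta=\eta_0/3$.
\end{proof}

We can now say exactly which profiles are attained.

\begin{theorem}\label{th:main}
Let $\rho$ be a profile on $(0,\tau]$ with $\rho(\tau)>0$. Every extremal pair has mass $\dd(\rho)$, and the following alternative holds.
\begin{enumerate}
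\item If $\dd(\rho)\le1$, there is a basis with $\err_\Phi(M,c)\le e^{-M\rho(c/M)+o(M)}$, uniformly in $N$ and in $1\le c\le\tau M$.
\item If $\dd(\rho)>1$, there are $\eta>0$, $M_0$ and a finite set $\mathcal T\subset(0,\tau]$ such that \eqref{lower} holds for all $M\ge M_0$, all $N$ and all bases.
\end{enumerate}
\end{theorem}

\begin{proof}
An extremal pair exists by Lemma \ref{lem:exist}. Let $m\ge\dd(\rho)$ be the mass of any such pair. If $m>\dd(\rho)$, a dilation reduces us to the case $\dd(\rho)<1<m$. Then Proposition \ref{prop:up} with $n=M$ and Lemma \ref{lem:up} contradict Proposition \ref{prop:low}. So $m=\dd(\rho)$, and the same results give the two assertions.
\end{proof}

Since $M_0$ does not depend on $\Phi$, the lower bound remains valid if a new basis is chosen for each $M$. It only requires that the basis does not depend on $c$.

\section{Explicit profiles}
Let $\bK=\bK(k)$ and $\bE=\bE(k)$ be the complete elliptic integrals of modulus $k$, and let $\bK'$, $\bE'$ be those of modulus $k'=\sqrt{1-k^2}$. Put $\bL=2\bE-k'^2\bK$. The standard differentiation formulas and Legendre's relation $\bE\bK'+\bE'\bK-\bK\bK'=\pi/2$ \cite[Chapter 19]{NIST} give $d\bL=k'^2\,d\bK$ and
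\begin{gather}
d(\bK\bL)=2\bE\,d\bK,\qquad d(\bK'\bL)=2(\bK'-\bE')\,d\bK-\frac{\pi\,dk}{2k},\label{ell1}\\
d\Big(\frac{\bK'-\bE'}{\bE}\Big)=-\frac{\pi\,dk}{2k\bE^2},\qquad d\Big(\frac k{\bE}\Big)=\frac{\bK\,dk}{\bE^2}.\label{ell2}
\end{gather}
Also $\bK'=\log(4/k)+o(1)$ as $k\to0$.

Our examples are built from the measures
$$\omega_0=\delta_0,\qquad d\omega_k(s)=\frac1\pi\sqrt{\frac{1-s^2}{k^2-s^2}}\,ds\quad\text{on }(-k,k),\quad0<k<1 .$$
The pair $(\omega_k,1)$ is balanced and has mass $\frac2\pi\bE$. For any balanced pair, differentiating $u=\re Z-\frac12\int\log|\frac{S+Z}{S-Z}|\,d\nu$ gives
$$u_x-iu_y=Z\int\frac{d\nu(s)}{S\,(z-s)}\qquad(\im z>0).$$
The measure $d\omega_k/S$ is the arcsine law, so for $\omega_k$ the right side is $\sqrt{1-z^2}/\sqrt{z^2-k^2}$. This is purely imaginary on $(-k,k)$, and $u(1)=0$. Thus $\rho_k:=\rho_{\omega_k,1}$ is given by
\begin{equation}\label{rhok}
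\rho_k(t)=\int_{\max(t,k)}^1\sqrt{\frac{1-x^2}{x^2-k^2}}\,dx .
\end{equation}
For $k>0$ it equals $\bK'-\bE'$ on $[0,k]$, while $\rho_0(t)=\log\frac2{et}+o(1)$ as $t\to0$.

\subsection{The best bounds of the form $(\Lambda c/M)^{\theta M}$}
Define
\begin{equation}\label{mGamma}
m(k)=\frac12+\frac{2\bK\bL}{\pi^2},\qquad\Gamma(k)=\frac{\pi}{2\sqrt k\,\bK}\exp\Big(1-\frac{\bK'\bL}\pi\Big),
\end{equation}
with $\Gamma(0)=e/2$ by continuity. By \eqref{ell1}, as $k$ runs over $[0,1)$, $m$ increases from $1$ to $\infty$ and $\Gamma$ decreases from $e/2$ to $0$.

\begin{proposition}\label{prop:log}
For $0\le k<1$, the profile $\log\frac1{\Gamma(k)t}$ on $(0,1/\Gamma(k)]$ has cost $m(k)$, and it has an admissible pair of this mass.
\end{proposition}

\begin{proof}
Let $\beta(\kappa)=\frac2\pi\bK(\kappa)=\sum_{j\ge0}a_j^2\kappa^{2j}$, where $a_j=4^{-j}\binom{2j}j$. Wallis' integral gives $\int_0^x(x^2-\kappa^2)^{-1/2}\,d(\kappa^{2j})=x^{2j-1}/a_j$ for $j\ge1$. Therefore
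\begin{equation}\label{abel}
\frac1x+\int_0^x\frac{d\beta(\kappa)}{\sqrt{x^2-\kappa^2}}=\frac1x\sum_{j\ge0}a_jx^{2j}=\frac1{x\sqrt{1-x^2}}\qquad(0<x<1).
\end{equation}
Put
$$\mu=\delta_0+\int_0^k\omega_\kappa\,d\beta(\kappa),\qquad R=\rho_0+\int_0^k\rho_\kappa\,d\beta(\kappa),\qquad b=\beta(k).$$
The measure $\mu/b$ is an average of the $\omega_\kappa$, so $(\mu/b,1)$ is balanced and $\rho_{\mu/b,1}=R/b$. Let $(\nu,b)$ be its dilation by $b$. Then $\rho_{\nu,b}(t)=R(t/b)$ and $\nu=\delta_0+\sigma$ with $\supp\sigma\subset[-kb,kb]$. The function $R-\rho_0$ is continuous on $[0,1]$ by dominated convergence, so $U^\sigma$ is continuous. By \eqref{ell1},
$$|\nu|=1+\frac2\pi\int_0^k\bE\,d\beta=m(k).$$

From \eqref{rhok} we get
$$-R'(x)=\sqrt{1-x^2}\,\Big(\frac1x+\int_0^{\min(x,k)}\frac{d\beta(\kappa)}{\sqrt{x^2-\kappa^2}}\Big).$$
By \eqref{abel}, this equals $1/x$ for $x\le k$ and is smaller than $1/x$ for $k<x<1$. Hence $R(x)\ge\ell-\log x$ on $(0,1]$, with equality exactly for $x\le k$, where
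$$\ell=\lim_{x\to0}\big(R(x)+\log x\big)=\log\frac2e+\int_0^k(\bK'-\bE')\,d\beta=\frac{\bK'\bL}\pi+\frac{\log k}2-1 .$$
The last equality follows from \eqref{ell1} and the limit at $k=0$.

We have $be^\ell=1/\Gamma(k)$, so $\rho_{\nu,b}(t)\ge\log\frac1{\Gamma(k)t}$, with equality for $t\le kb$. As $R(1)=0$ and $R>0$ on $(0,1)$, it follows that $kb<1/\Gamma(k)<b$. The pair is therefore admissible. It is extremal for the restriction of the profile to $(0,\tau]$ whenever $kb<\tau<1/\Gamma(k)$. By Theorem \ref{th:main}, this restriction already has cost $m(k)$.
\end{proof}

\begin{theorem}\label{th:frontier}
For $0<\theta\le1$, let $k$ solve $m(k)=1/\theta$ and put $\Lambda(\theta)=\Gamma(k)/\theta$.
\begin{enumerate}
\item There is a basis such that, uniformly for $1\le c\le M/\Lambda(\theta)$,
$$\err_\Phi(M,c)\le e^{o(M)}\Big(\frac{\Lambda(\theta)\,c}M\Big)^{\theta M}.$$
\item Let $0<\Lambda<\Lambda(\theta)$. There is $\eta>0$ such that, for all large $M$, every basis satisfies
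$$\err_\Phi(M,c)\ge\frac{e^{\eta M}}N\Big(\frac{\Lambda c}M\Big)^{\theta M}\quad\text{for some }c\in[\eta M,M/\Lambda].$$
If $\theta>1$, the same conclusion holds for every $\Lambda>0$.
\end{enumerate}
Moreover $\Lambda(1)=e/2$, and $\Lambda(\theta)\to2/\pi$ as $\theta\to0$.
\end{theorem}

\begin{proof}
Dilating the pair of Proposition \ref{prop:log} by $\theta$ gives an admissible pair of mass $1$ for $\theta\log\frac1{\Lambda(\theta)t}$ on $(0,1/\Lambda(\theta)]$. Proposition \ref{prop:up} and Lemma \ref{lem:up} give the first assertion.

If $\Lambda<\Lambda(\theta)$, choose $k_1>k$ with $\Gamma(k_1)/\theta>\Lambda$, and let $\tau=\theta/\Gamma(k_1)<1/\Lambda$. On $(0,\tau]$ the profile $\theta\log\frac1{\Lambda t}$ is positive and exceeds $\theta\log(\tau/t)$. The latter has cost $\theta\,m(k_1)>1$, so Theorem \ref{th:main} applies. If $\theta>1$, take any $\tau<1/\Lambda$; the cost is at least $\theta$ by definition.

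Finally, $\theta=1$ corresponds to $k=0$. As $k\to1$ we have $\bL\to2$ and $\bK'\to\pi/2$, so $m\sim4\bK/\pi^2$ and $\Gamma\sim\pi/(2\bK)$.
\end{proof}

Table \ref{tab} lists some values of \eqref{mGamma}. For example, halving the exponent in \eqref{JSbound} lowers the best constant from $1.36$ to about $0.85$.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$k^2$&0&0.5&0.85&0.9&0.99&$\to1$\\ \hline
$m(k)$&1&1.1666&1.4336&1.5196&1.9941&$\infty$\\
$\Gamma(k)$&1.3591&0.9611&0.6822&0.6245&0.4261&0\\ \hline
$\theta$&1&0.857&0.698&0.658&0.501&0\\
$\Lambda(\theta)$&1.359&1.121&0.978&0.949&0.850&0.637\\ \hline
\end{tabular}
\caption{The optimal constant $\Lambda(\theta)$ (rounded values).}\label{tab}
\end{table}

\subsection{Comparison with bases adapted to the bandwidth}
Let $\err^*(M,c)=\inf_\Phi\err_\Phi(M,c)$ be the least error when the basis may depend on $c$. By \eqref{ell2}, the relation $t=\pi k/(2\bE)$ maps $k\in(0,1]$ increasingly onto $t\in(0,\pi/2]$. Put
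$$\jj(t)=\frac\pi2\,\frac{\bK'-\bE'}{\bE}=\frac{\pi^2}4\int_k^1\frac{d\kappa}{\kappa\,\bE(\kappa)^2}.$$
This is the exponent found in \cite{BK1} for the PSWFs. It also governs our eigenvalue error.

\begin{lemma}\label{lem:J}
For $0<t<\pi/2$ we have $\err^*(M,tM)=e^{-M\jj(t)+o(M)}$. The function $\jj$ is a profile of order $1$ on $(0,\pi/2]$, and
\begin{equation}\label{Jbounds}
\log\frac4{et}\le\jj(t)\le\log\frac\pi{2t}.
\end{equation}
\end{lemma}

\begin{proof}
The dilation of $(\omega_k,1)$ by $\pi/(2\bE)$ has mass $1$. By \eqref{rhok}, it is extremal for the constant profile $\jj(t)$ on $(0,t]$. Theorem \ref{th:main} gives the upper bound for $\err^*$. For $a>1$, the constant profile $a\jj(t/a)$ on $(0,t]$ has cost $a$, by dilation. Theorem \ref{th:main} and monotonicity in $c$ give $N\err^*(M,tM)\ge e^{-Ma\jj(t/a)}$ for large $M$. Now let $a\downarrow1$.

By \eqref{ell2}, $t\jj'(t)=-\pi^2/(4\bE\bK)$, and this is at least $-1$ by the Cauchy--Schwarz inequality. So $\jj(t)+\log t$ is nondecreasing. Its limit at $0$ is $\log(4/e)$, and its value at $\pi/2$ is $\log(\pi/2)$.
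\end{proof}

Call a basis \emph{$C$-competitive} if, for every $t\in(0,\pi/2)$,
$$\err_\Phi(\lceil CM\rceil,tM)\le\err^*(M,tM)\quad\text{for all large }M .$$

\begin{theorem}\label{th:ratio}
Let $C_*=\dd(\jj)$. A $C$-competitive basis exists if $C>C_*$, and none exists if $0<C<C_*$. Moreover $1.43<C_*<1.52$.
\end{theorem}

\begin{proof}
Let $C>C_*$. Take an admissible pair for $\jj$ of mass $m<C$, and let $1<a<C/m$. Proposition \ref{prop:up} with $n=\lfloor aM\rfloor$ gives one basis such that, for every $t\in(0,\pi/2)$,
$$\err_\Phi(\lceil CM\rceil,tM)\le e^{-Ma\jj(t/a)+o(M)} .$$
Since $a\jj(t/a)>\jj(t)$, this basis is $C$-competitive by Lemma \ref{lem:J}.

Let $C<C_*$, and choose $\tau<\pi/2$ with $2\tau C_*/\pi>C$. The dilation of $\jj|_{(0,\tau]}$ by $\pi/(2\tau)$ dominates $\jj$, so $\dd(\jj|_{(0,\tau]})\ge2\tau C_*/\pi>C$. Hence the profile $\jj(Cs)/C$ on $(0,\tau/C]$ has cost greater than $1$. Apply Theorem \ref{th:main} to it, with $M'=\lceil CM\rceil$ in place of $M$. For each basis we obtain $s\in(0,\tau/C]$ such that
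$$\err_\Phi(M',sM')\ge e^{-M\jj(Cs)+\eta CM-o(M)}$$
for infinitely many $M$. Choose $t\in(Cs,\pi/2)$ with $\jj(Cs)-\jj(t)<\eta C$. For large $M$ we have $sM'\le tM$. Thus $\err_\Phi(M',tM)>\err^*(M,tM)$ infinitely often.

For the numerical bounds we combine \eqref{Jbounds} with Proposition \ref{prop:log}. At $k^2=0.85$ we have $(\bK,\bE,\bK')\approx(2.389016,\,1.143396,\,1.635257)$. This gives $\Gamma(k)>0.682>e/4$, and so $C_*\ge m(k)>1.43$. At $k^2=0.9$ we have $(\bK,\bE,\bK')\approx(2.578092,\,1.104775,\,1.612441)$. This gives $\Gamma(k)<0.625<2/\pi$, and so $C_*\le m(k)<1.52$.
\end{proof}

\section{The sinc kernel case}
We now take the single kernel $f(x,y)=\frac{\sin c(x-y)}{c(x-y)}$ with $c=tM$, and ask only that $\E[W]\to0$. The basis is required to converge fast at one fixed bandwidth. For $0<\theta\le1$, we say that $\Phi$ has \emph{speed} $\theta$ if
\begin{equation}\label{speed}
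\limsup_{M\to\infty}\frac{\log\err_\Phi(M,1)}{M\log M}\le-\theta .
\end{equation}
A basis that satisfies \eqref{JSbound}, with any constant in place of $e/2$, has speed $1$. Put
$$\Delta(\theta,t)=\frac2\pi\Big(\sqrt{t^2-\theta^2}+\theta\arcsin\frac\theta t\Big),\qquad t\ge\theta .$$
This function of $t$ increases from $\theta$ to $\infty$. Let $t_\theta$ solve $\Delta(\theta,t_\theta)=1$. Then $t_1=1$, and $t_\theta\to\pi/2$ as $\theta\to0$.

We first show that \eqref{speed} forces $V_M$ to contain, approximately, the normalized Legendre polynomials $\wP_j$ of low degree.

\begin{lemma}\label{lem:poly}
Let $\Phi$ have speed $\theta$, and let $n=\lfloor\theta'M\rfloor$ with $0<\theta'<\theta$. Then $\max_{j<n}\|\wP_j-\Pi\wP_j\|_{L^2(I)}\to0$.
\end{lemma}

\begin{proof}
For $j<n$ let $g(x)=\wP_j(x)\big(\frac{\sin(x/n)}{x/n}\big)^n$. On $I$ we have
$$|g|\le\sqrt n,\qquad\|g\|_{L^2(I)}\le1,\qquad\|g-\wP_j\|_{L^2(I)}\le\frac1{6n}.$$
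For $|x|\ge1$ we have $|\wP_j(x)|\le\sqrt n\,(2|x|)^{n-1}$. So $g\in\bb_1$ and $\|g\|_{L^2(\R)}\le2\sqrt n\,(2n)^n$. By \eqref{bilinear} and \eqref{speed}, the function
$$gh-(\Pi g)(\Pi h)=h\,(g-\Pi g)+(\Pi g)(h-\Pi h)$$
has $L^1(I)$ norm $O(e^{-M})$, uniformly in $j$. Applying \eqref{bilinear} to $h$ itself gives $\|h-\Pi h\|_{L^2(I)}^2=\int_I(h^2-(\Pi h)^2)=O(e^{-2M})$. Since $h>2/5$ on $I$, we get $\|g-\Pi g\|_{L^1(I)}=O(e^{-M})$. Finally,
$$\|g-\Pi g\|_{L^2(I)}^2=\langle g,g-\Pi g\rangle=O(\sqrt n\,e^{-M}).\qedhere$$
\end{proof}

\begin{theorem}\label{th:sinc}
Let $0<\theta\le1$, and let $A_N$ be the sinc matrix with $c=tM$, where $t>0$ is fixed.
\begin{enumerate}
\item If $t<t_\theta$, there is a basis of speed $\theta$ for which $\E[W]$ and $\err_\Phi(M,tM)$ are exponentially small in $M$.
\item If $t>t_\theta$, every basis of speed $\theta$ satisfies
$$\liminf_{M\to\infty}\E[W]\ge\frac\pi{2t}\big(\Delta(\theta,t)-1\big)>0 .$$
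\end{enumerate}
\end{theorem}

\begin{proof}
1. By Proposition \ref{prop:up} and Lemma \ref{lem:up}, used at $c=1$ and at $c=tM$, it suffices to find an admissible pair of mass $1$ for the profile
\begin{equation}\label{maxprofile}
\rho(s)=\max\Big(\theta\log\frac{2\theta}{es},\ \eta\Big),\qquad0<s\le t,
\end{equation}
with some $\eta>0$. By \eqref{rhok}, $\rho_0(s)$ is positive and at least $\log\frac2{es}$ on $(0,1)$. For $\theta=1$ we can therefore take $(\delta_0,1)$.

Let $\theta<1$ and $\max(t,\theta)<b<t_\theta$. Let $u$ be the function \eqref{uv} of the balanced pair $(\theta\delta_0,\theta)$. It equals $-\theta\rho_0(s/\theta)$ on $(0,\theta)$ and vanishes on $[\theta,\infty)$. By \eqref{phase}, the restriction of its Riesz measure to $(-b,b)$ is
$$\nu=\theta\delta_0+\frac1\pi\sqrt{1-\theta^2/s^2}\;\mathbf 1_{\theta<|s|<b}\,ds,\qquad|\nu|=\Delta(\theta,b)<1 .$$
The function $\re\sqrt{b^2-z^2}-G_b\nu-u$ is bounded and harmonic in $\Omega_b$, and it vanishes on the two rays. Hence it is zero, and $\rho_{\nu,b}=-u$ on $(0,b)$. Adding the mass $1-|\nu|$ at the origin raises $\rho_{\nu,b}$ by at least $\eta=(1-|\nu|)G_b(t,0)>0$ on $(0,t]$. The resulting pair is admissible for \eqref{maxprofile}.

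2. Let $\qq$ be the operator on $L^2(I)$ with kernel $\frac{\sin c(x-y)}{\pi(x-y)}$, so that $0\le\qq\le1$. We have $\tr A_N=N$ and $\E\tr\wA=\frac N2\tr T_M=\frac{\pi N}{2c}\tr(\Pi\qq)$. Therefore
\begin{equation}\label{traceloss}
\E[W]\ge1-\frac\pi{2c}\tr(\Pi\qq).
\end{equation}
Let $n$ be as in Lemma \ref{lem:poly}, and let $\mathcal L$ be the projection onto the polynomials of degree less than $n$. The operator $\Pi(1-\qq)\Pi$ is positive, so
$$M-\tr(\Pi\qq)\ge\sum_{j<n}\big\langle(1-\qq)\Pi\wP_j,\Pi\wP_j\big\rangle=n-\tr(\mathcal L\qq)+o(M).$$
Put $a=\sqrt{1-\theta^2/t^2}$. Let $\chi$ be multiplication by the indicator of $[-a,a]$, and let $\chi'=1-\chi$. Splitting $\qq$ into four blocks gives
$$\tr(\mathcal L\qq)\le\tr(\mathcal L\chi)+\tr(\chi'\qq\chi')+2\sqrt n\,\|\chi\qq\chi'\|_{HS}.$$
Laplace's asymptotic formula \cite[Theorem 8.21.2]{Sz} gives $\int_{-a}^a\wP_j^2\to\frac2\pi\arcsin a$, so the first term is $\frac{2n}\pi\arcsin a+o(M)$. The second term equals $\frac{2c}\pi(1-a)$. The kernel of $\qq$ is bounded by $\min(c,1/|x-y|)$, so $\|\chi\qq\chi'\|_{HS}^2=O(\log c)$. Altogether,
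$$\frac{2c}\pi-\tr(\Pi\qq)\ge M\Big(\frac2\pi\big(ta+\theta'\arccos a\big)-1\Big)-o(M).$$
Insert this in \eqref{traceloss} and let $\theta'\uparrow\theta$. Since $\arccos a=\arcsin(\theta/t)$, the result follows.
\end{proof}

\begin{remark}
The interval $I$ contains $c/\pi$ wavelengths, so the threshold is $\pi/t_\theta$ basis elements per wavelength. Writing $\theta=t_\theta\sin\alpha$ gives the formula in the introduction. For $\theta=1$ the threshold is $\pi$. Thus the classical rule for polynomials applies to every basis that converges as fast as they do in the sense of \eqref{speed}.
\end{remark}

\section{Conclusion}
For uniform samples and the worst-case expected eigenvalue error, we have characterized the profiles that the estimator $HT_MH^T$ can attain with a basis independent of the bandwidth. The constant $e/2$ in \eqref{JSbound} is optimal among all such bases, and Theorem \ref{th:frontier} gives the optimal constant for every smaller exponent. Keeping one basis for all bandwidths costs a factor $C_*\in(1.43,1.52)$ in the rank. For the sinc matrix, no basis of speed $1$ recovers the eigenvalue distribution when $c/M$ is a fixed number greater than $1$.

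The rates are sharp up to factors $e^{o(M)}$, which we have not determined, and we have no closed form for $C_*$. The spaces $\yy_n$ are spanned by exponentials and their multiples by powers of $x$, but the optimal bases come from a weak limit. An explicit and numerically stable version of them remains to be found.

\end{document}
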